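# When Audits Backfire: Tight Bounds on Reputational Rents in the Confidence Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who turns down an AI agent never learns whether its confidence was justified. The obvious remedy is to grade some rejected tasks anyway. We add such audits to the Confidence Game of Arghal, Sarkar and Saeedi Bidokhti (2026), played for $T$ equally weighted periods, with each rejected task graded for free with probability $\varepsilon$. We show that, for every $\varepsilon>0$ and all large $T$, every Nash equilibrium gives the strategic agent $\Omega(\varepsilon T)$ more delegations than a trusted honest agent would receive. Classical reputation bounds guarantee only the honest payoff. We then prove matching upper bounds when the agent's ability is known and too low to justify blind delegation, and players have a public randomization device. In that setting the user's smallest equilibrium loss per period is $\Theta(\varepsilon)$ as $T\to\infty$, and it vanishes without audits. Under an explicit inequality that holds for all small $\varepsilon$, we also find the exact limit of the agent's lowest equilibrium payoff per period. This limit is strictly increasing in the audit rate.

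## 1 Introduction

An AI agent that is paid per delegated task has a reason to overstate its confidence. Arghal, Sarkar and Saeedi Bidokhti (2026) model this as the Confidence Game and prove that honest reporting is not an equilibrium over two periods. They emphasize that monitoring is endogenous: the user sees an outcome only on tasks she hands over. It is natural to expect that a longer relationship and better monitoring would together remove most of the harm.

Suppose, for example, that an analyst decides each day whether to let an agent write a database query. On some of the days when she writes it herself, the platform runs the agent's attempt in a sandbox and publishes the result. She gets more evidence at no cost. But the same evidence lets an agent that has lost her trust earn it back. Dismissal becomes a suspension, and the agent can afford to bluff.

We ask how much an agent can extract in this way, and how small the user's loss can be in the best equilibrium.

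**Contributions and Outline.**

1. **A Lower Bound Above the Honest Payoff.** An honest agent of ability $\theta$ is delegated a fraction $\theta$ of tasks by a trusting user. With audit rate $\varepsilon>0$, a strategic agent secures a long-run fraction $\theta+\Omega(\varepsilon)$ in every Nash equilibrium. Both honesty and ability may be private (Theorem 4.1).
2. **The Exact Rent.** Suppose ability is known and too low for blind delegation, and public randomization is available. We give a formula for the limit of the agent's lowest equilibrium payoff. It is always a lower bound, and it is attained under an explicit inequality that covers all small $\varepsilon$ (Theorem 4.2).
3. **The Welfare Cost of Free Audits.** In the same setting, and for every $\varepsilon\in[0,1]$, the user's smallest long-run loss per period is $\Theta(\varepsilon)$. Over long horizons, the best unaudited equilibrium is thus better for her than every equilibrium at a given positive audit rate (Theorem 5.1).

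Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 state the results, and the appendices prove them.

## 2 Related work

**Reputation bounds.** Fudenberg and Levine (1992) bound a patient player's payoff by letting it imitate a commitment type forever. Gossner (2011) derives the bound from relative entropy, and Dalkıran and Yüksel (2016) refine it by measure concentration. Fudenberg, Gao and Pei (2022) treat reputations for honesty. In our game, imitation guarantees the rate $\theta$ and no more. We use Gossner's entropy accounting, but for a deviation that departs from the commitment type whenever the user is trusting. This raises the leading term, and we show when the new term is optimal.

**Repeated communication.** Benabou and Laroque (1992) show that noise lets an insider manipulate repeatedly without being exposed. Mathevet, Pearce and Stacchetti (2022) describe how a sender manages its reputation in equilibrium. They connect its behavior to the persuasion benchmark even when no behavioral type plays that benchmark. The idea of spending and rebuilding credibility comes from this literature. Our contribution is a guarantee over all Nash equilibria, its exact value, and its dependence on what is observed after a rejection.

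**Harmful information.** Without commitment types, better public signals enlarge the set of equilibrium payoffs (Kandori, 1992). With private types, information can weaken the threat of dismissal (Crémer, 1995) or encourage conformism (Prat, 2005). Crémer's mechanism is the closest to ours. Ablyatifov and Lukyanov (2026) construct an equilibrium in which cheaper inspections increase the misuse of grants. Kartik, Lipnowski and Pei (2025) show that environments favorable to incentives also admit bad long-run equilibria. We obtain matching bounds on the harm to the user's best equilibrium.

## 3 The audited Confidence Game

In each of $T$ periods the agent privately draws its success probability. The draw is $\rho^+$ (*easy*) with probability $\theta\in(0,1)$, the agent's ability, and $\rho^-$ (*hard*) otherwise, independently across periods. The agent reports $s\in\{+,-\}$. The user is myopic. She delegates if her posterior probability of success exceeds $\rho^*$, rejects if it is below $\rho^*$, and may mix at equality. We assume $0<\rho^-<\rho^*<\rho^+<1$.

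**Types.** An *honest* agent reports $+$ exactly on easy draws. A *strategic* agent maximizes its expected number of delegations, which we call its payoff $V$. Honesty and ability are fixed and known to the agent. Ability takes finitely many values, and the prior has full support.

**Audits.** Each task has an outcome $z\in\{0,1\}$, equal to $1$ with the drawn probability. Reports and decisions are public. The outcome becomes public if the task is delegated. If the task is rejected, the outcome becomes public with probability $\varepsilon$, by a coin tossed after the decision. Audits have no direct effect on payoffs. The game of Arghal et al. is the case $\varepsilon=0$.

**Strategies and equilibria.** Players observe a public random number at the start of each period. Our lower bounds hold for all Nash equilibria, with or without this device. The equilibria we construct use it. They are perfect Bayesian and their last-period play obeys the selection of Arghal et al., but they need not be Markov.

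**Loss.** We compare the user with one who sees the draws, and normalize the value of a success to $1$. She then loses $\rho^*-\rho^-$ on each delegated hard task and $\rho^+-\rho^*$ on each rejected easy task. Let $B$ and $M$ be the expected numbers of these two errors against a strategic agent of ability $\theta$. Then
$$V=\theta T+B-M. \tag{1}$$

The tight results use the following restriction.

**Assumption 1.** Ability is commonly known, and $\bar\rho:=\theta\rho^++(1-\theta)\rho^-<\rho^*$. The prior probability of honesty is $h_1\in(0,1)$.

## 4 Equilibrium characterization

### 4.1 Spending and rebuilding a reputation

Write $\mathrm{kl}(\cdot,\cdot)$ for binary relative entropy. The agent *inflates to level* $q\in[\theta,1]$ if it reports every easy draw high, along with enough hard draws to make high reports have frequency $q$. Define
$$\rho(q)=\rho^-+(\rho^+-\rho^-)\frac{\theta}{q},\qquad K(q)=\mathrm{kl}(q,\theta)+q\,\mathrm{kl}(\rho(q),\rho^+).$$
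Here $\rho(q)$ is the success rate of its high reports, and $K(q)$ measures the evidence of dishonesty it produces per period. For $D>0$ let
$$g(D)=\max_{q\in[\theta,1]}\ q\cdot\frac{D}{D+K(q)}. \tag{2}$$
To interpret (2), consider an agent that spends reputation at rate $K(q)$ while trusted and regains it at rate $D$ while distrusted. It is trusted a fraction $D/(D+K(q))$ of the time and earns $q$ per trusted period.

**Theorem 4.1 (Audits guarantee a rent).** *Let $\varepsilon>0$, fix an ability $\theta$, and put $D_0=\varepsilon\theta\,\mathrm{kl}(\rho^+,\rho^*)$. Let $\mu_1$ be the prior probability that the agent is honest and has ability $\theta$. In every Nash equilibrium, the strategic agent of ability $\theta$ earns*
$$V\ \ge\ g(D_0)\Big(T-\frac{\log(1/\mu_1)}{D_0}\Big).$$
*Moreover $g(D_0)\ge\theta+c\varepsilon$, where $c>0$ depends only on $(\theta,\rho^-,\rho^*,\rho^+)$.*

The proof is in Appendix A. A small amount of bluffing gains delegations at first order and produces evidence only at second order. Any positive rebuilding rate therefore makes it worthwhile. By (1), the agent's excess over $\theta T$ must come from hard tasks that the user delegates.

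### 4.2 The exact rent

The rate $D_0$ is what the agent can regain by telling the truth. Equilibrium forces a higher rate. Under Assumption 1, put
$$x=\frac{\theta(\rho^+-\rho^*)}{(1-\theta)(\rho^*-\rho^-)}<1,\qquad \bar q=\theta+(1-\theta)x.$$
Let $p$ be the joint law of $(s,z)$ under honest reporting. For $q\in(0,\bar q]$, let $m_q$ be the joint law under which $s=+$ has probability $q$, high reports succeed with probability $\rho^*$, and $z=1$ has probability $\bar\rho$. These are the laws that leave the user indifferent after a high report. Define
$$D(\varepsilon)=\min_{q\in(0,\bar q]}\ \mathbb E_{z\sim\mathrm{Bern}(\bar\rho)}\ \max_{s\in\{+,-\}}\Big[(1-\varepsilon)\log\frac{p(s)}{m_q(s)}+\varepsilon\log\frac{p(s,z)}{m_q(s,z)}\Big], \tag{3}$$
and set $v(\varepsilon)=g(D(\varepsilon))$.

**Theorem 4.2 (Exact rent).** *Under Assumption 1, let $\varepsilon\in(0,1]$, and let $\underline V_T$ be the infimum of $V$ over Nash equilibria.*

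1. *$\underline V_T\ge v(\varepsilon)\big(T-\log(1/h_1)/D(\varepsilon)\big)$.*
2. *$v$ is strictly increasing, and $v(\varepsilon)-\theta=\Theta(\varepsilon)$.*
3. *With public randomization, $\lim_{T\to\infty}\underline V_T/T=v(\varepsilon)$ whenever*
$$D(\varepsilon)\le\theta\,\frac{\rho^+-\rho^-}{\rho^+-\rho^*}\,\mathrm{kl}(\rho^*,\rho^-). \tag{4}$$
*This inequality holds for all sufficiently small $\varepsilon$.*

The proof is in Appendices B–D. In (3), the maximum over reports lies *inside* the expectation. A distrusted agent is credited with the reputation it would gain if it knew the outcome before reporting. The reason is that a report pattern which is both uninformative and hard to tell from honesty needs misreports in both directions. Such misreports are optimal only if continuation play does not reward accuracy. An uninformed report must then earn at least as much as a clairvoyant one.

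**Example 4.3.** Take the primitives of the experiments of Arghal et al., $(\rho^-,\rho^*,\rho^+)=(0.15,0.6,0.85)$, and their lower ability $\theta=0.2$. Choosing $q=\bar q$ in (3) gives $D(\varepsilon)\le\log(36/31)<0.15$. The right side of (4) exceeds $0.29$, so the formula is exact at every $\varepsilon\in(0,1]$. At $\varepsilon=1$ we have $D=0.71\log(204/179)$ and $v\approx0.210$. Against a strategic agent, every equilibrium then forfeits at least $9\%$ of the user's long-run gains from delegation.

## 5 Welfare impact

Let $\mathcal L_T(\varepsilon)$ be the infimum of the user's expected total loss over Nash equilibria.

**Theorem 5.1 (The cost of free audits).** *Under Assumption 1 and with public randomization, there are $c_1,c_2>0$, depending only on $(\theta,\rho^-,\rho^*,\rho^+)$, such that for every $\varepsilon\in[0,1]$,*
$$c_1(1-h_1)\,\varepsilon\ \le\ \liminf_{T\to\infty}\frac{\mathcal L_T(\varepsilon)}T\ \le\ \limsup_{T\to\infty}\frac{\mathcal L_T(\varepsilon)}T\ \le\ c_2(1-h_1)\,\varepsilon.$$

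The proof is in Appendix E. Without audits, a distrusted strategic agent can match the honest frequency of high reports while making them useless. The user then learns nothing, so dismissal can last. With audits, any pattern of reports that justifies rejection is statistically distinguishable from honesty, and a myopic user cannot commit to ignore that evidence.

The theorem compares best equilibria. Audits still have a benefit: at small $h_1$ the unaudited game has an equilibrium with no delegation at all, which audits rule out over long horizons.

## 6 Conclusion

Grading rejected tasks at a fixed rate guarantees a strategic agent a rent that is linear in the horizon. For a known, weak agent and with public randomization, we determined the order of the user's resulting loss and, under (4), the exact rent. Matching upper bounds for privately known ability remain open. So does the effect of audits that are announced in advance or that depend on the history.

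## A Proof of Theorem 4.1

**Lemma A.1.** *Let $D>0$, $v=g(D)$ and $k=v/D$. Then*
$$\max_{q\in[\theta,1]}\,[q-kK(q)]=v=kD. \tag{5}$$
*The function $g$ is strictly increasing and at most $1$. For a constant $I$ independent of $D$,*
$$\frac{\min(D,2)}{4I}\le v-\theta\le\frac{D}{8\theta}.$$

*Proof.* Equation (5) rearranges (2), and (2) shows that $g$ is nondecreasing with $\theta\le g\le1$. Put $y=q-\theta$. The quantity $K(q)$ is a relative entropy on three events: high and success, high and failure, and low. Pinsker's inequality and the $\chi^2$ bound give $2y^2\le K(q)\le Iy^2$, where
$$I=\frac{(\rho^-)^2}{\theta\rho^+}+\frac{(1-\rho^-)^2}{\theta(1-\rho^+)}+\frac1{1-\theta}.$$
By (5), $v-\theta\le1/(8k)\le D/(8\theta)$. For $D\le2$, take $y=D/(2I)\le1-\theta$ and use $k\le1/D$ to get $v-\theta\ge D/(4I)$. Monotonicity covers $D>2$. Since $v>\theta$, every maximizer in (2) has $K(q)>0$, so $g$ is strictly increasing. ∎

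**Scores.** Fix a history. Let $m$ be the user's predicted law of $(s,z)$, and let $d_s$ be her probability of delegating after report $s$. The outcome is then seen with probability $\omega_s=d_s+(1-d_s)\varepsilon$. The observation is $y=(s,o)$ with $o\in\{1,0,\varnothing\}$, and we write $m(s,\varnothing)=m(s)$. If $\mu$ is the current probability of the honest type of ability $\theta$, its next value is $\mu\,p(y)/m(y)$. Given $(s,z)$, the expected change in $\log\mu$ is therefore
$$A_s(z)=\log\frac{p(s)}{m(s)}+\omega_s\log\frac{p(z|s)}{m(z|s)}.$$
For a joint law $\gamma$ of $(s,z)$, define
$$\mathrm{KL}_\omega(\gamma\|m)=\mathrm{kl}(\gamma(+),m(+))+\sum_s\omega_s\gamma(s)\,\mathrm{kl}(\gamma(1|s),m(1|s)).$$
Then
$$S_\omega(\gamma,m):=\mathbb E_\gamma A_s(z)=\mathrm{KL}_\omega(\gamma\|m)-\mathrm{KL}_\omega(\gamma\|p). \tag{6}$$

*Proof of Theorem 4.1.* Put $v=g(D_0)$ and $k=v/D_0$. Let $V_n$ be the agent's optimal payoff against the user's strategy at a public history with $n$ periods left. Since $p$ has full support, every history the agent can reach is on the equilibrium path and has $\mu>0$. With public randomization, such statements hold almost surely. We prove by induction that
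$$V_n\ge vn+k\log\mu. \tag{7}$$
This is clear for $n=0$. For the inductive step it suffices to find a reporting rule, with law $\gamma$, such that $\mathbb E_\gamma d_s+kS_\omega(\gamma,m)\ge v$.

**Case 1: $d_+=1$.** Inflate to a level $q$ that attains (5). Then $\mathbb E_\gamma d_s\ge q$ and $\mathrm{KL}_\omega(\gamma\|p)=K(q)$. By (6) the sum is at least $q-kK(q)=v$.

**Case 2: $d_+<1$.** The user's optimality gives $m(1|+)\le\rho^*$. Report honestly. Then
$$S_\omega(p,m)=\mathrm{KL}_\omega(p\|m)\ge\varepsilon\theta\,\mathrm{kl}(\rho^+,\rho^*)=D_0, \tag{8}$$
so the sum is at least $kD_0=v$.

This proves (7). The bound on $g(D_0)$ follows from Lemma A.1. ∎

## B Proof of Theorem 4.2, parts 1 and 2

Assumption 1 holds from here on, and $h$ is the current probability of honesty. A *rule* $\alpha=(a,b)$ reports an easy draw low with probability $a$ and a hard draw high with probability $b$. Its law $m_\alpha$ is affine in $\alpha$. If the strategic agent uses $\sigma=(\sigma_a,\sigma_b)$, the user faces $\alpha=(1-h)\sigma$. She is willing to delegate
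$$\text{after }+\ \text{ iff }\ b\le x(1-a),\qquad\text{after }-\ \text{ iff }\ 1-b\le xa, \tag{9}$$
and is indifferent at equality. Since $x<1$, at most one of these conditions holds. The law $m_q$ comes from the rule $(1-q/\bar q,\ xq/\bar q)$. Let $\mathcal M$ be the convex set of full-support laws $m_\alpha$ with $b\ge x(1-a)$. Write $\mathrm{od}(t)=t/(1-t)$.

**Lemma B.1 (The rebuilding rate).** *There is a joint law $\gamma^*$ with success probability $\bar\rho$, $\gamma^*(1|+)\ge\rho^+$ and $\gamma^*(1|-)\le\rho^-$, such that*
$$S_\omega(\gamma^*,m)\ge D(\varepsilon)\quad\text{for all }m\in\mathcal M\text{ and all }\omega_+,\omega_-\ge\varepsilon.$$
*Moreover $D(\varepsilon)$ is strictly increasing, is $\Theta(\varepsilon)$, and is at most $-\log(1-x)$.*

*Proof.* **Step 1: a saddle point.** Set $\omega_+=\omega_-=\varepsilon$. Let $C(m)=\max_\gamma S_\omega(\gamma,m)=\mathbb E_z\max_sA_s(z)$, where $\gamma$ ranges over all joint laws with success probability $\bar\rho$. The function $C$ is convex, $C(p)=0$, and $C\ge D_0$ on $\mathcal M$ by (8). The segment from $p$ to any $m\in\mathcal M$ contains some $m_q$, and convexity gives $C(m_q)\le C(m)$. Also $C(m_q)\to\infty$ as $q\to0$. So the minimum in (3) is attained at some $q$, and it equals $\min_{\mathcal M}C$.

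Now $C$ is a maximum of four smooth convex functions. The subgradient optimality condition therefore gives a maximizer $\gamma^*$ of $S_\omega(\cdot,m_q)$ such that $m_q$ minimizes $S_\omega(\gamma^*,\cdot)$ on $\mathcal M$.

**Step 2: the success rates of $\gamma^*$.** Put $\rho_L=m_q(1|-)\in[\rho^-,\rho^*)$ and $r=\gamma^*(1|-)$. We have
$$A_+(1)-A_-(1)=\log\frac{\mathrm{od}(\theta)}{\mathrm{od}(q)}+\varepsilon\log\frac{\rho^+\rho_L}{\rho^*\rho^-}\ >\ \log\frac{\mathrm{od}(\theta)}{\mathrm{od}(q)}\ >\ A_+(0)-A_-(0). \tag{10}$$
Since $\gamma^*$ uses only reports that maximize $A_s(z)$, at most one of $\gamma^*(+,0)$ and $\gamma^*(-,1)$ is positive. If neither is, the two success rates are $1$ and $0$. Otherwise we use the first-order condition in $q$:
$$\frac{\gamma^*(+)}q\ \ge\ \frac{\gamma^*(-)}{1-q}\,(1-\varepsilon+\varepsilon G),\qquad G=\frac{r\rho^*}{\rho_L}+\frac{(1-r)(1-\rho^*)}{1-\rho_L}, \tag{11}$$
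with equality if $q<\bar q$.

Suppose $\gamma^*(+,0)>0$. By (10), $q<\theta$, so (11) is an equality and $\gamma^*(-)>0$. Here $r=0$ and $G<1$, so $\gamma^*(+)<q<\theta$. Hence $\gamma^*(1|+)=\bar\rho/\gamma^*(+)>\rho^+$.

Suppose instead $\gamma^*(-,1)>0$. Then the left side of (10) is nonpositive. Combining this with (11) and $1-\varepsilon+\varepsilon G\ge G^\varepsilon$ gives
$$\frac{\bar\rho-r}{1-\bar\rho}=\mathrm{od}(\gamma^*(+))\ \ge\ \mathrm{od}(q)\Big(\frac{r\rho^*}{\rho_L}\Big)^{\varepsilon}\ \ge\ \mathrm{od}(\theta)\Big(\frac{r\rho^+}{\rho^-}\Big)^{\varepsilon}.$$
If $r>\rho^-$, the right side is at least $\mathrm{od}(\theta)\rho^+$. The left side is then less than
$$\frac{\theta(\rho^+-\rho^-)}{(1-\theta)(1-\rho^-)}\le\mathrm{od}(\theta)\rho^+,$$
a contradiction. So $r\le\rho^-$ and $\gamma^*(1|+)=1$.

**Step 3: more observation raises the score.** For $m\in\mathcal M$, the coefficient of $\omega_s$ in $S_\omega(\gamma^*,m)$ is
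$$\gamma^*(s)\sum_z\gamma^*(z|s)\log\frac{p(z|s)}{m(z|s)}.$$
We have $m(1|+)\le\rho^+\le\gamma^*(1|+)$ and $\gamma^*(1|-)\le\rho^-\le m(1|-)$. The sum is therefore at least $\mathrm{kl}(p(1|s),m(1|s))$. This is nonnegative, and for $s=+$ it is at least $\mathrm{kl}(\rho^+,\rho^*)$. The claimed inequality follows, and so does strict monotonicity of $D$.

Finally, $D(\varepsilon)\ge D_0$ by Step 1. In (3), the choice $q=\theta$ gives a constant times $\varepsilon$, and $q=\bar q$ gives $-\log(1-x)$. ∎

Lemmas A.1 and B.1 prove part 2, and show that (4) holds for small $\varepsilon$.

*Proof of part 1.* We repeat the induction (7) with $D=D(\varepsilon)$, $v=g(D)$ and $k=v/D$. Case 1 is unchanged. In Case 2 we have $m\in\mathcal M$ and $b\ge x(1-a)>0$, because $a\le1-h<1$.

If $a=0$, a low report raises $\log h$ by $-\log(1-b)\ge D$, which suffices.

Suppose $a>0$. Then the strategic agent reaches this history and makes both kinds of misreport with positive probability, so both are optimal. Let $W_s(z)$ be its expected payoff from reporting $s$ and continuing optimally, given that the outcome, seen or not, is $z$. Put $\Delta(z)=W_+(z)-W_-(z)$. The expression $\rho\Delta(1)+(1-\rho)\Delta(0)$ is nonnegative at $\rho^-$ and nonpositive at $\rho^+$. Hence $\Delta(0)\ge\Delta(1)$.

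The agent can ignore its draw and report high with probability $\gamma^*(+)$. This earns
$$\mathbb E_{\gamma^*}W_s(z)+\gamma^*(+)\big(\gamma^*(1|+)-\bar\rho\big)\big(\Delta(0)-\Delta(1)\big)\ \ge\ \mathbb E_{\gamma^*}W_s(z).$$
By induction, $W_s(z)\ge v(n-1)+k\log h+kA_s(z)$. Lemma B.1 then gives $V_n\ge v(n-1)+k\log h+kD=vn+k\log h$. ∎

## C Equilibrium building blocks

We use the recursive method of Abreu, Pearce and Stacchetti (1990). Call a correspondence $\Gamma$ from $(0,1]$ to $\mathbb R$ *regular* if it is bounded, has a closed graph, and has nonempty convex values. A *stage equilibrium* at $h$ with continuation $\Gamma$ is a triple $(\sigma,d,w)$ such that:

- $d$ is a best response to $\alpha=(1-h)\sigma$, as in (9);
- $w(y)\in\Gamma(h^y)$ for each of the six observations $y$, where $h^y=h\,p(y)/m_\alpha(y)$;
- $\sigma$ maximizes the expectation of $d_s+w(y)$.

Its *value* is that maximum. Posteriors are continuous in $(h,\sigma)$ because $m_\alpha\ge hp$. For regular $\Gamma$, Kakutani's theorem applied to $(\sigma,d,w)$ therefore gives a stage equilibrium at every $h$ and every audit rate. Limits of stage equilibria are stage equilibria, so the convex hull of their values is again regular.

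In the last period let the strategic agent always report high. This supports the payoff set $E_1(h)=\{0\}$ for $h<1-x$, the set $[0,1]$ for $h=1-x$, and $\{1\}$ for $h>1-x$. For $n\ge2$, let $E_n(h)$ be the convex hull of the values of stage equilibria with continuation $E_{n-1}$. Each $E_n$ is regular. By public randomization and the one-shot deviation principle, each element of $E_n(h)$ is the payoff of a perfect Bayesian equilibrium of the $n$-period game.

The next lemma shows that these sets contain long intervals even at very low reputations. It combines quotas (Jackson and Sonnenschein, 2007), the geometric thresholds of Kreps and Wilson (1982), and the use of endgame multiplicity from Benoît and Krishna (1985). For $h<1$, define $N(h)$ by $(1-x)^{N(h)}\le h<(1-x)^{N(h)-1}$.

**Lemma C.1 (Feasible promises).**

1. *If $W-1$ and $W$ lie in $E_n(h)$, then $W\in E_{n+1}(h)$, with an honest first period.*
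2. *There is $\lambda\in(1-x,1)$ such that $0\in E_n(h)$ whenever $h<(1-x)\lambda^{n-1}$.*
3. *For every $P\ge1$ there is $j_P$ such that, for each $j\ge j_P$, we have $[0,P]\subseteq E_{N(h)+j}(h)$ for all sufficiently small $h$.*

*Proof.* (1) Use $\sigma=(0,0)$, $(d_+,d_-)=(1,0)$, $w(+,\cdot)=W-1$ and $w(-,\cdot)=W$. Beliefs do not move, and both reports pay $W$.

(2) Take $b=x(1-a)$ with $a\in(0,x)$. At $a=0$ we have $m_\alpha(+,z)>p(+,z)$ for both $z$, so this also holds for small $a$. Also $m_\alpha(-,z)\ge(1-b)p(-,z)$. Hence every posterior is at most $h/\lambda$, where $\lambda=1-b>1-x$. The rule $\sigma=\alpha/(1-h)$ is feasible for $h<1-x$. With $d=0$ and $w=0$, the claim follows by induction on $n$.

(3) We first show $1\in E_{N(h)}(h)$, by induction on $N=N(h)$. For $N=1$ this is the definition of $E_1$. For $N\ge2$ use $\alpha=(0,x)$ and $d=(1,0)$. A low report gives the posterior $h/(1-x)$, whose index is $N-1$, so we may set $w(-,\cdot)=1$. A high report lowers $h$, so part 2 allows $w(+,\cdot)=0$. Both reports pay $1$.

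Fix $j$. Since $\lambda>1-x$, part 2 gives $0\in E_n(h)$ for all $n\le N(h)+j$ once $h$ is small. Part 1 then proves the claim for $P=1$, with $j_1=0$.

Suppose the claim holds for $P$. Use $\alpha=(0,x)$ and $d_-=0$. Choose $d_+\in(0,1)$ with $d_++\omega_+\rho^-=1$, which is possible by continuity. Set
$$w(-,\cdot)=w(+,1)=P,\qquad w(+,0)=w(+,\varnothing)=P-1.$$
A hard draw earns $P$ from either report. An easy draw earns $P+\omega_+(\rho^+-\rho^-)$ from a high report. The value thus exceeds $P$ by a positive constant that does not depend on $P$. All posteriors satisfy $|N(h^y)-N(h)|\le j'$ for a constant $j'$. So for $j\ge j_P+j'+1$ and small $h$, each $w(y)$ lies in $E_{N(h)+j-1}(h^y)$. This proves the claim for the larger value, and finitely many repetitions reach any $P$. ∎

**Lemma C.2 (One-period bound).** *Let $D>0$ be at most the right side of (4), and put $v=g(D)$ and $k=v/D$. At any audit rate, every stage equilibrium satisfies*
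$$\sum_sd_s\,m_\sigma(s)-k\,\mathrm{KL}_\omega(m_\sigma\|p)\le v.$$

*Proof.* Suppose $d_-=0$, and let $q=m_\sigma(+)$. The claim is clear if $q\le\theta$. Otherwise $m_\sigma(1|+)\le\rho(q)$, so $\mathrm{KL}_\omega(m_\sigma\|p)\ge d_+K(q)$, and (5) applies.

Suppose $d_->0$. Then $d_+=0$, and (9) gives $1-\sigma_b\le1-b\le xa\le x\sigma_a$. Hence
$$m_\sigma(-)\le\bar q,\qquad \mathrm{KL}_\omega(m_\sigma\|p)\ge d_-m_\sigma(-)\,\mathrm{kl}(\rho^*,\rho^-). \tag{12}$$
Since $k\ge\theta/D$, the bound on $D$ gives
$$k\,\mathrm{kl}(\rho^*,\rho^-)\ge\frac{\rho^+-\rho^*}{\rho^+-\rho^-}=1-\frac{\theta}{\bar q}.$$
The expression in the lemma is therefore at most $\theta\le v$. ∎

Write $\ell(h)=\log\mathrm{od}(h)$, with $\ell(1)=\infty$, and $\beta=-\log\min_yp(y)$. For $h<1$, Bayes' rule gives
$$\ell(h^y)=\ell(h)+\log\frac{p(y)}{m_\sigma(y)}\ge\ell(h)-\beta,\qquad \mathbb E_\sigma\,\ell(h^y)=\ell(h)-\mathrm{KL}_\omega(m_\sigma\|p). \tag{13}$$

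## D Proof of Theorem 4.2, part 3

Put $D=D(\varepsilon)$, $v=g(D)$ and $k=v/D$. Fix $\xi\in(0,v/2]$ and set $v'=v+2\xi$. We build a smooth upper bound on $\min E_n$. As in Fudenberg and Levine (1994), incentives will be provided by moving continuation payoffs to one side of a tangent.

**Equalized scores.** Let $m^*$ attain (3), and let $\alpha^*$ be its rule. Both coordinates of $\alpha^*$ are below $1$. Compute $A_s(z)$ at $m^*$ and $\omega_\pm=\varepsilon$. Put $f(y)=\log(p(y)/m^*(y))$ and
$$F(s,\varnothing)=f(s,\varnothing),\qquad F(s,z)=f(s,z)+\frac{\max_{s'}A_{s'}(z)-A_s(z)}{\varepsilon}.$$
Then $F\ge f$, and
$$(1-\varepsilon)F(s,\varnothing)+\varepsilon F(s,z)=\max_{s'}A_{s'}(z). \tag{14}$$
The right side does not depend on $s$, and its mean is $D$.

**The bound.** Let $L=k\max_y(|f(y)|+|F(y)|)+v+\xi$ and $\Lambda=\max(1,L,L^2/\xi)$. Define $\varphi(u)=\Lambda e^{u/\Lambda-1}$ for $u\le\Lambda$ and $\varphi(u)=u$ for $u\ge\Lambda$. Then $0<\varphi'\le1$, and $\log\varphi'$ is nondecreasing and $1/\Lambda$-Lipschitz. For $|t|\le L$, integration gives
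$$\varphi(u+t)\le\varphi(u)+\varphi'(u)\,\Lambda(e^{t/\Lambda}-1)\le\varphi(u)+\varphi'(u)(t+\xi). \tag{15}$$
Set $Z=\Lambda+v'+k\beta$ and $P=Z+L+1$. For a constant $C_0$, define
$$u_n(h)=k\ell(h)+v'n+C_0,\qquad U_n(h)=\varphi(u_n(h)).$$
The inequality $u_n(h)<Z$ implies $h<e^{(Z-C_0)/k}$. We take $C_0$ large enough that such $h$ are below $1-x$ and meet the smallness requirements of Case 3. None of those requirements depends on $n$ or $C_0$.

**Lemma D.1.** *$\min E_n(h)\le U_n(h)$ for all $n\ge1$ and $h\in(0,1]$.*

*Proof.* The claim is trivial at $h=1$. We use strong induction on $n$ and write $u=u_n(h)$.

**Case 1: $h<(1-x)\lambda^{n-1}$.** Here $0\in E_n(h)$ by Lemma C.1.

**Case 2: $u\ge Z$.** For $n=1$ we have $U_1(h)\ge1$. For $n\ge2$, take any stage equilibrium with continuation $E_{n-1}\cap[0,U_{n-1}]$, which is regular by induction. By (13), $u_{n-1}(h^y)\ge\Lambda$ for every $y$, so $\varphi$ is the identity at all these points. By (13) and Lemma C.2, the value is at most $u-v'+v\le U_n(h)$.

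**Case 3: $u<Z$ and $h\ge(1-x)\lambda^{n-1}$.** Here $h$ is small, so $n\ge2$. Let $\sigma=\alpha^*/(1-h)$, let the user reject both reports, and set
$$w(y)=\varphi(u)+\varphi'(u)\big(kF(y)-v\big).$$
Rejection is optimal by (9). By (14), both draws are indifferent between the reports, and the value is $\varphi(u)+\varphi'(u)(kD-v)=U_n(h)$. It remains to show that $w(y)$ lies in the interval $E_{n-1}(h^y)$.

*Lower endpoint.* Since $h^y=he^{f(y)}$ and $h$ is small, $\ell(h^y)\le\ell(h)+f(y)+\xi/k$. Thus $u_{n-1}(h^y)\le u+kf(y)-v-\xi$. Induction and (15) give
$$\min E_{n-1}(h^y)\le U_{n-1}(h^y)\le w(y)\le P-1. \tag{16}$$

*Upper endpoint.* We have
$$n-1\ge\frac{\log((1-x)/h)}{\log(1/\lambda)},\qquad N(h^y)\le\frac{\log(1/h)}{\log(1/(1-x))}+O(1).$$
Because $\lambda>1-x$ and $h$ is small, $n-1\ge n_0:=N(h^y)+j_P$. Lemma C.1(3) gives $P\in E_{n_0}(h^y)$. For $n_0\le n'<n-1$, induction and (16) give $\min E_{n'}(h^y)\le U_{n'}(h^y)\le P-1$. Applying Lemma C.1(1) repeatedly gives $P\in E_{n-1}(h^y)$. With (16), this yields $w(y)\in E_{n-1}(h^y)$. ∎

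Hence $\underline V_T\le(v+2\xi)T+O(1)$. Since $\xi$ can be arbitrarily small, this and part 1 prove part 3. ∎

## E Proof of Theorem 5.1

For $\varepsilon>0$, (1) and Theorem 4.1 give $B\ge c\varepsilon T-O(1)$. This proves the lower bound, which is trivial at $\varepsilon=0$. We turn to the upper bound. Constants in $O(\cdot)$ do not depend on $T$.

### E.1 Positive audit rates

**The honest agent.** Against an honest agent, the user can lose only in periods with $d_+<1$. Under honest play $\log h$ has nonnegative drift, and by (8) the drift is at least $D_0$ in those periods. Their expected number is therefore at most $\log(1/h_1)/D_0$, in every equilibrium.

It remains to bound the loss against a strategic agent. If (4) fails, then $\varepsilon$ is bounded below by a constant depending only on the primitives, and the trivial bound $T$ suffices. So assume (4), and keep the notation of Appendix D.

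**The equilibrium.** Let $\hat E_n(h)=E_n(h)\cap[0,U_n(h)]$ if $n=1$ or $u_n(h)\le Z$. Otherwise let $\hat E_n(h)$ be the convex hull of the values of stage equilibria with continuation $\hat E_{n-1}$. Case 2 of Lemma D.1 shows that the second set is contained in the first whenever $u_n(h)\ge Z$. Each $\hat E_n$ is therefore regular.

For large $T$, start from any payoff in $\hat E_T(h_1)$. Play the corresponding stage equilibria until the first state with $n=1$ or $u_n(h)\le Z$. Then deliver the promised payoff, which is at most $Z$, by any equilibrium. Let $\tau$ be the number of periods before this switch, and let $R=T-\tau$. All expectations below are under the strategic agent's play.

**Three inequalities.** Let $J_t=\mathrm{KL}_\omega(m_\sigma\|p)$ in period $t$, and let $B_t$ be the conditional probability that a hard task is delegated. Put $J=\mathbb E\sum_{t\le\tau}J_t$ and $B'=\mathbb E\sum_{t\le\tau}B_t$.

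First, at the switch $u_R(h)\ge Z-v'-k\beta>0$, so $\ell(h)\ge-(v'R+C_0)/k$. Since $v'/k\le2D$, summing (13) gives
$$J\le2D\,\mathbb ER+O(1).$$

Second, let $\kappa=2(\rho^*-\rho^-)^2$. If $d_-=0$, then
$$B_t=d_+m_\sigma(+)\,\frac{\rho^+-m_\sigma(1|+)}{\rho^+-\rho^-},$$
and Pinsker's inequality gives $J_t\ge\kappa B_t^2$. If $d_->0$, then $B_t\le d_-m_\sigma(-)$, and (12) gives the same bound. By Cauchy–Schwarz,
$$\kappa B'^2\le TJ.$$

Third, $\theta T-O(1)\le V\le\theta\,\mathbb E\tau+B'+Z$, so
$$\theta\,\mathbb ER\le B'+O(1).$$

Together these give $\kappa B'^2\le2DTB'/\theta+O(T)$. Hence
$$B\le B'+Z\le\frac{2D}{\kappa\theta}\,T+O(\sqrt T).$$
By (1), $M\le B+O(1)$. Since $D=O(\varepsilon)$, the upper bound follows.

### E.2 No audits

Let $\varepsilon=0$. Let $(a_0,b_0)$ be the rule of $m_q$ at $q=\theta$, and put $h_0=1-\max(a_0,b_0)>0$. For $h\le h_0$ this rule is feasible, rejection is optimal against it, and a rejected report leaves $h$ unchanged. Thus $E_{n-1}(h)\subseteq E_n(h)$, and
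$$\min E_n(h)\le1\qquad\text{for }h\le h_0. \tag{17}$$
In this subsection $D>0$ is a free small parameter, with $v=g(D)$ and $k=v/D$.

**Claim 1:** $\min E_n(h)\le vn+1+k\max\{0,\ell(h)-\ell(h_0)+\beta\}$.

This is clear for $n=1$ and for $h=1$, and (17) covers $h\le h_0$. Otherwise, take a stage equilibrium whose continuation obeys the bound at $n-1$. By (13), the bound is affine in $\ell$ at every posterior. Lemma C.2 completes the induction.

**Claim 2:** For small $D$, $\max E_n(h)\ge t_n(h):=v(n-1)+k\log h$.

We use induction on $n$. We may assume $t_n(h)>0$, so $n\ge2$. Define
$$\Gamma(h')=E_{n-1}(h')\cap\begin{cases}[t_{n-1}(h'),\infty),&h'\ge h_0,\\ [t_{n-1}(h'),\ \max\{t_{n-1}(h'),1\}],&h'<h_0.\end{cases}$$
This correspondence is regular by induction and (17). Take a stage equilibrium with continuation $\Gamma$, using an auxiliary audit rate $\delta>0$ in this period only. If $d_+=1$, inflation secures $t_n(h)$ as in Appendix A. If $\mathrm{kl}(\theta,m_\alpha(+))\ge D$, honest reporting secures it by (6).

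In the remaining case, $b\ge x(1-a)$ and $|m_\alpha(+)-\theta|=|(1-\theta)b-\theta a|\le\sqrt D$. Hence $a\ge a_0-O(\sqrt D)$ and $b\ge b_0-O(\sqrt D)$. It follows that $a,b>0$ and $h\le h_0+O(\sqrt D)$. Also
$$m_\alpha(1|+)\le\rho^*,\qquad m_\alpha(1|-)\ge\rho^-+\mathrm{od}(\theta)(\rho^+-\rho^*)-O(\sqrt D).$$
So there is $c'>0$, depending only on the primitives, such that for small $D$,
$$h^{(+,0)},\,h^{(-,1)}\le e^{-c'}h<h_0,\qquad h^{(+,1)},\,h^{(-,0)}\ge e^{c'}h.$$
Take $D$ small enough that $kc'>2$. Since $t_{n-1}(h)>-1$,
$$\min\{w(+,1),w(-,0)\}>\max\{t_{n-1}(h),1\}\ge\max\{w(+,0),w(-,1)\}.$$
As $\delta>0$, the gain from reporting high is then strictly increasing in the draw. This contradicts $a,b>0$, so the remaining case cannot occur.

The value is thus at least $t_n(h)$ for every $\delta>0$. A subsequential limit as $\delta\to0$ is a stage equilibrium without audits, which proves the claim.

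**The equilibrium.** Claim 2 gives $c''>0$ with $\max E_n(h_1)\ge(\theta+c'')n-O(1)$. For any $\zeta\in(0,c''/3)$, Claim 1 with small $D$ gives $\min E_n(h_1)\le(\theta+\zeta)n+O(1)$.

For large $T$, promise the agent $W=(\theta+2\zeta)T\in E_T(h_1)$. With $n\ge2$ periods left, play the honest period of Lemma C.1(1) as long as $W-1$ and $W$ lie in $E_{n-1}(h_1)$, reducing $W$ by one after each high report. When this is no longer possible, deliver $W$ by any equilibrium.

Under honest reports, with probability tending to one, $W=\theta n+2\zeta T+o(T)$ uniformly in $n$. On that event the honest phase lasts at least while $n\ge3\zeta T/c''$, and the user loses nothing during it. Hence $\mathcal L_T(0)\le3\zeta T/c''+o(T)$. Letting $\zeta\to0$ completes the proof. ∎
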